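\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{exam}[theo]{Example}

\title{A bijective count of the zero eigenvalues of labeled trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bauer and Golinelli found a closed form and a generating function for
$z_n$, the sum of the nullities of the adjacency matrices of all
labeled trees on $n$ vertices. We give a short elementary proof of
both. Color a vertex of a rooted tree black when none of its children
is black. By moving the root and cutting at most one edge, we show that
$(z_n+n^{n-1})/2$ counts the forests on $n$ labeled vertices made of
one or two trees with black roots. The generating function is read off
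from this, and the closed form follows from Cayley's count of rooted
forests. We also recover the asymptotic expansion of the mean nullity
of a uniform labeled tree.
\end{abstract}

\maketitle

\section{Introduction.}

Let $\mathcal T_n$ be the set of the $n^{n-2}$ trees with vertex set
$[n]=\{1,\dots,n\}$, where $n\geq1$. The adjacency matrix\footnote{It
is called the incidence matrix in \cite{BG}.} of $T\in\mathcal T_n$ has
a $1$ in position $ij$ when $\{i,j\}$ is an edge, and zeros elsewhere.
Write $Z(T)$ for the dimension of its kernel, which is the multiplicity
of the eigenvalue $0$, and put $z_n=\sum_{T\in\mathcal T_n}Z(T)$. If
$Z_n$ denotes the value of $Z$ on a uniformly chosen element of
$\mathcal T_n$, then $\mathbb E(Z_n)=z_n/n^{n-2}$.

This note gives a new proof of the following results of Bauer and
Golinelli \cite{BG}.

\begin{theo}\label{theo}
i) For every $n\geq1$,
\begin{align*}
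z_n&=n^{n-1}-2\sum_{m=2}^n(-1)^m n^{n-m}m^{m-2}\binom{n-1}{m-1},\\
\mathbb E(Z_n)&=n\left(1-2\sum_{m=2}^n\frac{(-1)^m}{m}
\left(\frac mn\right)^m\binom nm\right).
\end{align*}

ii) As formal power series in $x$,
$$x^2+2x-xe^x=\sum_{n\geq1}\frac{z_n}{n!}
\left(xe^xe^{-xe^x}\right)^n.$$
\end{theo}

\begin{cor}\label{cor}
Let $x_*=0.567143\ldots$ be the real solution of $x=e^{-x}$. As
$n\to\infty$, the mean $\mathbb E(Z_n)$ admits an asymptotic expansion
to all orders in $1/n$, which begins
$$\mathbb E(Z_n)=(2x_*-1)n+\frac{x_*^2(x_*+2)}{(x_*+1)^3}+O(1/n).$$
\end{cor}

The idea is to write the left-hand side of \textit{ii)} as
$2(x+x^2/2)-xe^x$ and to let each term count something. The series $x$
will count certain rooted trees, called black, so that $x^2/2$ counts
unordered pairs of them, while $xe^x$ will count all rooted trees. The
identity then comes down to one bijection.

\begin{rem}
We know of three earlier routes to the theorem. Bauer and Golinelli
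express $Z(T)$ as a signed sum over all subtrees of $T$. They verify
this expression by a cancellation argument, after characterizing $Z$
through leaf removal. They then sum over $T$ to get \textit{i)}, and
reach \textit{ii)} by two rounds of Lagrange inversion.

Earlier, Meir and Moon \cite{MM} had computed the mean of the
independence number $\alpha$ on $\mathcal T_n$. Their formula is
equivalent to \textit{i)}, because $Z=2\alpha-n$ for trees. In this
approach (see also \cite{BKP}) a second variable records $\alpha$ in a
system of functional equations, and the mean is extracted from the
derivative of the system.

Finally, the theorem follows from the work of Coulomb and Bauer
\cite{CB}, which rests on a structure theorem for a canonical
three-coloring and on five coupled equations in three variables.

The proof below needs no signed sum over subtrees, no matching theory,
no second variable, no differentiation and no Lagrange inversion.
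\end{rem}

Section \ref{sec:defs} sets up the coloring. Section \ref{sec:lem}
contains a rank computation and the bijection. In Section
\ref{sec:main} we deduce \textit{ii)}, then \textit{i)}, then the
corollary. Appendix \ref{app} works out the bijection for $n\leq4$.

\section{Definitions.}\label{sec:defs}

\begin{defin}
A \textit{rooted tree} is a tree with a distinguished vertex, its
\textit{root}. The \textit{parent} of any other vertex $v$ is the next
vertex on the path from $v$ to the root, and $v$ is a \textit{child} of
its parent. The \textit{branch} at a vertex $v$ is the tree formed by
$v$ and its descendants, rooted at $v$. A \textit{rooted forest} is a
disjoint union of rooted trees.
\end{defin}

\begin{defin}\label{def:color}
Color a rooted tree from the leaves to the root: a vertex is
\textit{black} if it has no black child, and \textit{white} otherwise.
In particular a childless vertex is black, and the color of a vertex
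depends only on its branch. The color of a rooted tree is the color of
its root.
\end{defin}

\begin{defin}
The \textit{generating function} of a family with $a_n$ members on the
vertex set $[n]$ is the formal series $a=\sum_n a_ny^n/n!$. We write
$R(y)$ for the generating function of all rooted trees.
\end{defin}

\begin{rem}
We use two textbook facts \cite[Sections 5.1 and 5.3]{St}. First, if
$a$ is the generating function of a family of rooted trees closed under
relabeling, then $a^m/m!$ counts the forests of $m$ trees from the
family. Hence $ye^a$ counts the trees obtained by joining a new root to
the roots of any number of them.

The second is Cayley's count of rooted forests: for $m\geq1$,
\begin{equation}\label{cayley}
\frac{R(y)^m}{m!}=\sum_{n\geq m}\binom{n-1}{m-1}n^{n-m}\,
\frac{y^n}{n!}.
\end{equation}
For completeness, here is Pitman's proof \cite{Pi}. Let $f_m$ be the
number of rooted forests on $[n]$ with $m$ trees. In such a forest there
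are $n(m-1)$ ways to pick a vertex and give it the root of another tree
as a new child. This is undone by deleting one of the $n-m+1$ edges of a
forest with $m-1$ trees. So $n(m-1)f_m=(n-m+1)f_{m-1}$, and $f_n=1$
gives \eqref{cayley}.
\end{rem}

\section{Two lemmas on black vertices.}\label{sec:lem}

We begin by reading the nullity off the coloring.

\begin{lem}\label{lem:rank}
If a rooted tree $T$ has $n$ vertices, $b$ of them black, then
$Z(T)=2b-n$.
\end{lem}

\begin{rem}
This lemma is known. The coloring goes back at least to \cite{MM}, the
black vertices form a largest independent set (see
\cite[Section 2.2]{Ja} or \cite[Proposition 4]{Wa}), and the rank of a
tree is twice its matching number \cite{CDS}. To avoid relying on these
facts, we apply the pairing used in \cite{Wa} directly to the matrix.
\end{rem}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Let $w=n-b$. We show that the adjacency matrix $M$ has rank $2w$. Black
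vertices are never adjacent, so the $w$ white rows and $w$ white columns
contain all nonzero entries of $M$. The rank is therefore at most $2w$.

List the white vertices $u_1,\dots,u_w$ by nondecreasing distance from
the root, and choose a black child $v_i$ of each $u_i$. The neighbors of
$v_j$ other than $u_j$ are farther from the root than $u_j$, so
$C=(M_{u_iv_j})$ is triangular with ones on the diagonal. The submatrix
of $M$ indexed by $u_1,\dots,u_w,v_1,\dots,v_w$ is
$$\begin{pmatrix}*&C\\ C^{\mathsf T}&0\end{pmatrix},$$
which is invertible. So the rank is at least $2w$.
\end{proof}

It remains to count black vertices, and this is done by the bijection.

\begin{lem}\label{lem:bij}
Root every tree of $\mathcal T_n$ at the vertex $1$. The pairs $(T,v)$,
where $T\in\mathcal T_n$ and $v$ is a black vertex of $T$, are in
bijection with the rooted forests on $[n]$ that consist of one or two
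black trees.
\end{lem}

\begin{proof}
Given $(T,v)$, move the root to $v$ and recolor. The old children of
$v$ keep their branches, so they stay white. If $v\neq1$, then $v$ also
gains one new child, its former parent $p$. If $v$ is still black, we
have a single black tree, and we keep it. Otherwise $p$ is the only
black child of $v$, and we cut the edge $\{v,p\}$. This leaves two black
trees, rooted at $v$ and $p$, the second of which contains $1$.

Conversely, given one black tree, call its root $v$. Given two, call $v$
the root of the one that does not contain $1$, and attach the other root
to $v$ as a child. Then move the root to $1$. The children that $v$
retains were already its children in the forest, with the same branches.
They are therefore white, and $v$ is black. The two constructions undo
each other.
\end{proof}

\begin{rem}
The closest earlier statement is in \cite{CB}. By Theorem 2 and
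Corollary 3 there, the independence number is the number of ``green
vertices'' plus the number of ``red edges'', and these two quantities
have the same generating functions as our forests with one and with two
trees. Thus the equality of cardinalities in Lemma \ref{lem:bij} is
implicit in that paper. What we add is the direct bijection, of which we
know no earlier appearance.
\end{rem}

\section{Main proofs.}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{theo}]
Let $t=R(y)$, and let $x$ be the generating function of black trees, so
that $t-x$ counts white trees. A rooted tree is a root joined to any set
of rooted trees, and it is black exactly when all of these are white.
Hence $t=ye^t$ and $x=ye^{t-x}$, that is,
$$t=xe^x,\qquad y=te^{-t}=xe^xe^{-xe^x}.$$
Sum $Z(T)=2b-n$ over $\mathcal T_n$. By Lemma \ref{lem:bij}, the total
of $b$ has generating function $x+x^2/2$. The total of $n$ is the number
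of rooted trees. Thus
\begin{equation}\label{gf}
\sum_{n\geq1}z_n\frac{y^n}{n!}=2\left(x+\frac{x^2}2\right)-t .
\end{equation}
Since $x=y+O(y^2)$, we may take $x$ as the independent variable, and
\eqref{gf} is \textit{ii)}.

For \textit{i)}, note that $R$ is the compositional inverse of
$s\mapsto se^{-s}$, so $t=xe^x$ means $-x=R(-t)$. The cases $m=1,2$ of
\eqref{cayley} give
\begin{equation}\label{xt}
x=-\sum_{k\geq1}k^{k-1}\frac{(-t)^k}{k!},\qquad
\frac{x^2}2=\sum_{k\geq1}(k-1)k^{k-2}\frac{(-t)^k}{k!}.
\end{equation}
The right-hand side of \eqref{gf} is therefore
$$t-2\sum_{m\geq2}(-1)^m m^{m-2}\frac{t^m}{m!},$$
and its coefficient of $y^n/n!$, read from \eqref{cayley}, is the first
formula in \textit{i)}. Dividing by $n^{n-2}$ and using
$\binom{n-1}{m-1}=\frac mn\binom nm$ gives the second.
\end{proof}

\begin{rem}
As in \cite{BG}, the corollary comes from a saddle point at $x_*$.
However, $xe^x-x$ has nonnegative Taylor coefficients. The standard
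estimate for large powers \cite[Section VIII.8]{FS} thus applies on a
circle, and there is no need to locate the other saddle points or the
curves of steepest descent.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor}]
Now let $x$ be a complex variable and $t=xe^x$. An entire function
$h(x)$ can be expanded near $x=0$ in powers of $t$. With $[t^n]$
denoting the coefficient of $t^n$, define the linear functional
$$\langle h\rangle=\frac{n!}{n^n}\,[t^n]\,he^{nt},
\qquad\text{so that}\qquad
\langle t^m\rangle=\prod_{j=0}^{m-1}\left(1-\frac jn\right).$$
By \eqref{xt}, the second formula in \textit{i)} says that
$\mathbb E(Z_n)=n(2\langle x\rangle-1)$.

We claim that $\langle h\rangle=O(n^{-k})$ if $h$ vanishes to order at
least $2k$ at $x_*$. Since $dt/t=(1+x)\,dx/x$, Cauchy's formula gives
$$\langle h\rangle=\frac{n!}{n^n}\,\frac1{2\pi i}\oint h(x)(1+x)
\left(\frac{e^{xe^x-x}}{x}\right)^n\frac{dx}x .$$
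The integrand is holomorphic for $x\neq0$, so we may integrate over
$x=x_*e^{i\theta}$, $|\theta|\leq\pi$. As $x_*e^{x_*}=1$, on this circle
$$\log\left|\frac{e^{xe^x-x}}x\right|
=1-\sum_{j\geq2}\frac{x_*^j(1-\cos j\theta)}{(j-1)!}\leq1-c\theta^2$$
for some $c>0$. Indeed, all terms of the sum are nonnegative, and the
sum of the first two vanishes only at $\theta=0$, where it has a double
zero. Since $n!\,e^n/n^n=O(\sqrt n)$, we obtain
$$\langle h\rangle=O\left(\sqrt n\int_{-\infty}^{\infty}
\theta^{2k}e^{-cn\theta^2}\,d\theta\right)=O(n^{-k}),$$
as claimed.

At $x_*$ we have $t=1$ and $dt/dx\neq0$, so
$x=\sum_{j\geq0}a_j(t-1)^j$ near $x_*$, with $a_0=x_*$. Applying the
claim to the entire function $x-\sum_{j<2k}a_j(xe^x-1)^j$ gives, for
every $k$,
$$\langle x\rangle=\sum_{j<2k}a_j\langle(t-1)^j\rangle+O(n^{-k}).$$
Each $\langle(t-1)^j\rangle$ is a polynomial in $1/n$, so the expansion
exists to all orders. For $j=0,1,2,3$ these polynomials are $1$, $0$,
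$-1/n$ and $2/n^2$. Taking $k=2$ yields
$\mathbb E(Z_n)=(2x_*-1)n-2a_2+O(1/n)$, and the rule for the second
derivative of an inverse function gives
\[
-2a_2=\frac{t''(x_*)}{t'(x_*)^3}
=\frac{(x_*+2)e^{-2x_*}}{(x_*+1)^3}
=\frac{x_*^2(x_*+2)}{(x_*+1)^3}.\qedhere
\]
\end{proof}

\appendix

\section{Examples of the bijection.}\label{app}

Let $F_n$ be the number of forests of one or two black trees on $[n]$.
The two lemmas say that $z_n=2F_n-n^{n-1}$.

\begin{exam}
A single vertex is black, so $F_1=1$ and $z_1=1$. A rooted edge is
white, so for $n=2$ the only forest is a pair of isolated vertices. Thus
$F_2=1$ and $z_2=0$.
\end{exam}

\begin{exam}
The black trees on three vertices are the six paths rooted at an end.
There is no forest of two black trees, since one of them would be an
edge. Thus $F_3=6$ and $z_3=12-9=3$.
\end{exam}

\begin{exam}
Let $n=4$. In a star, the black vertices are the three leaves, and each
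stays black when it becomes the root. The four stars thus give $12$
single black trees.

In the path $1-2-3-4$ rooted at $1$, the black vertices are $2$ and $4$.
Each turns white when it becomes the root, and the edges that get cut
are $\{1,2\}$ and $\{3,4\}$ respectively. In the same way each of the
twelve paths gives two forests, made of an isolated vertex and a black
tree on the other three vertices. These are all the $4\times6=24$
forests of two black trees. Hence $F_4=36$ and $z_4=72-64=8$.
\end{exam}

\end{document}
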